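# The Best Accuracy of Two-Action Ergodic Discretized Estimator Learning Automata for a Given Adaptation Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The EDEL automaton of Vasilakos and Papadimitriou revises only the estimate of the action it has just selected, and moves its choice probability by $1/N$ toward the action with the higher estimate. We determine how accurate this two-action scheme can be with the best finite ergodic estimators. Its loss is the worst regret per step over $L$ consecutive steps with constant reward probabilities, after an arbitrary past.

For fixed $\eta>0$ and $N\le(\frac12-\eta)\ln L$, the least loss has order $N^{3/2}e^{-N}/\ln L$. It is asymptotic to $N!/(eN^{N-1}\ln L)$ when $N\to\infty$ and $N=o(\ln L)$. For $N\ge\frac12\ln L$ it is within a factor $O(N\ln L)$ of the lower bound $L^{-1/2}$ that applies to all algorithms. The upper bounds are attained by a new estimator that occasionally understates its value. The window estimator of EDEL has loss $\Omega(1/\ln L)$ however it is tuned. Under any fixed pursuit rule, that barrier holds even for estimators with unlimited memory.

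## I. INTRODUCTION

A learning automaton in a nonstationary environment should select the better action almost always, and it should notice quickly when the other action has become better. Vasilakos and Papadimitriou [1] proposed the ergodic discretized estimator learning automaton (EDEL) to meet both demands.

EDEL has two parts. Each action has an estimator, which averages the last $W$ responses to that action. A counter with states $0,\dots,N$ follows the action with the higher estimate and determines the choice probabilities. There is no clock and no forced exploration, and the estimate of an idle action never changes. The authors argued that the automaton eventually leaves a wrong action, and they studied its speed by simulation.

We ask what accuracy this architecture can reach for a given adaptation time, if its estimators may be designed freely. Let $\varepsilon^*(N,L)$ be the least worst-case regret per step on blocks of $L$ steps with constant reward probabilities. Here there are two actions, the output function is linear, and the estimators are finite ergodic machines of any size. We prove that

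$$\varepsilon^*(N,L)\asymp\frac{N^{3/2}e^{-N}}{\ln L}\qquad\text{for }N\le(\tfrac12-\eta)\ln L,$$

with constants depending only on $\eta$. We find the exact constant when $N\to\infty$ and $N=o(\ln L)$. At $N=\lceil\frac12\ln L\rceil$ the loss is $L^{-1/2}$ up to logarithmic factors, and no algorithm can improve this power of $L$.

At a fixed resolution, therefore, a loss of $\varepsilon$ requires adaptation time $\exp\Theta(1/\varepsilon)$. A polynomial adaptation time requires $N\ge(1-o(1))\ln(1/\varepsilon)$. A resolution of $(1+o(1))\ln(1/\varepsilon)$ already permits adaptation time $\varepsilon^{-2}$, up to logarithms.

Three further results show where this gain comes from.

- The window estimator cannot obtain it for any $N$ and $W$.
- Unlimited memory in the estimators does not remove the $1/\ln L$ barrier of a fixed pursuit rule.
- A nonlinear output function, tuned to $L$, gives polynomially small loss with $N=6$.

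Section II gives the model. Section III reviews earlier work and analyses the window estimator. The new automaton is motivated in Section IV and defined in Section V. Sections VI and VII prove the upper and lower bounds, Section VIII combines them, and Section IX concludes.

## II. LEARNING AUTOMATA

There are two actions, $a_1$ and $a_2$. When one is called $a_i$, the other is $a_j$. An *environment* is a sequence of pairs $(d_1(t),d_2(t))\in[0,1]^2$, fixed in advance. Selecting $a_i$ at instant $t$ gives response 1 with probability $d_i(t)$ and response 0 otherwise. We write $n_i(t)$ for the number of selections of $a_i$ up to instant $t$.

The *regret* of a block of instants is the sum of $\max_i d_i(t)$ over the block, minus the expected reward received in it. An automaton has *loss at most $\varepsilon$ for adaptation time $L$* if the following holds in every environment: each block of $L$ consecutive instants on which the reward probabilities are constant has regret at most $\varepsilon L$.

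**Estimators.** Each action has a *local estimator*. Its state changes only when that action is selected. The new state depends only on the old state, the response and private randomness. The state determines a real number, the *value* of the action, which need not approximate the reward probability. The two estimators are initialized independently. They may differ, and they may be designed for the given $N$ and $L$.

A local estimator is *ergodic* if it has finitely many states and each state can lead to every other. Independent responses with reward probability in $(0,1)$ then make it an irreducible Markov chain.

**Updating scheme.** The *leader* is the action with the higher value. As in [1], a tie goes to the action that was not just selected. At instant 0 it goes to $a_1$. After each selection the counter $s\in\{0,\dots,N\}$ is updated by

$$s:=\begin{cases}\min(s+1,N)&\text{if }a_1\text{ is the leader},\\ \max(s-1,0)&\text{otherwise.}\end{cases}\tag{1}$$

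The next action is $a_1$ with probability $G(s)$. We allow every $N\ge1$. The output function $G$ is nondecreasing, with $G(0)=0$, $G(1)>0$ and $G(N-s)=1-G(s)$. We put $u=N-s$, so that $a_2$ is selected with probability $G(u)$. Define

$$g=G(1),\qquad \gamma=\prod_{k=2}^{N}G(k).$$

For the *linear* output function $G(s)=s/N$ we have $g=1/N$, and $\gamma$ equals

$$\gamma_N=\frac{N!}{N^{N-1}}\sim\sqrt{2\pi}\,N^{3/2}e^{-N}.\tag{2}$$

The quantity $\varepsilon^*(N,L)$ is the infimum of the loss of the linear scheme over all pairs of ergodic estimators and all initial states.

**Pursuit rules.** One result concerns more general ways of selecting actions. A *pursuit rule* may use the whole past, subject to one condition. There are numbers $q_k\in[0,1)$ with $\sum q_k<\infty$ such that an action which was not the leader at any of the last $k$ instants is selected next with probability at most $q_k$. Instant 0 is included. We put

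$$c=\prod_{k\ge1}(1-q_k)>0.$$

Scheme (1), started at an interior state, is a pursuit rule with $c=g\gamma$. Always selecting the leader is one with $c=1$. Continuous pursuit that updates at every instant with step $\lambda\le\frac12$, from the uniform distribution, is one with $q_k=(1-\lambda)^k$.

Below, $C$ denotes absolute constants, which may differ from line to line.

## III. ESTIMATOR ALGORITHMS

Estimator algorithms are due to Thathachar and Sastry [2], and discretized pursuit to Oommen and Lanctôt [3]. EDEL [1] adapts these ideas to changing environments.

Outside this family, Exp3.S [4] and sliding-window UCB [5] track changes by revising the score of an action even while it is idle. Every two-action algorithm has regret $\Omega(\sqrt L)$ in the first $L$ instants of some stationary environment [4, Section 5]. Hence every algorithm has

$$\text{loss}=\Omega(L^{-1/2}).\tag{3}$$

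The closest earlier work is that of Gore and Kalyanakrishnan [6]. They study index policies whose indices are local in the above sense. They show that such policies cannot have polylogarithmic regret in all stationary instances, although rates between polylogarithmic and polynomial are possible. Their proof replays one instance inside another, and our lower bounds likewise use the same estimator in several environments. We consider changing environments and the counter (1), which can select an action that is not the leader. This possibility produces the dependence on $N$.

Other limits on restricted learners are known. Banihashem et al. [7] prove learning failures for myopic agents. Cover and Hellman [8] solve a stationary two-armed problem with a bounded number of states. Feige, Koren and Tennenholtz [9] obtain nearly linear regret bounds in an adversarial hidden-bandit model. Our lower bounds place no limit on the number of estimator states and use at most one change of environment.

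We first show that the window estimator gains little from a larger resolution.

**Theorem 1:** For every $N$, $W$ and $G$, the two-action EDEL has loss at least $1/(12\log_2(2L))$.

**Proof:** Take the stationary environment $(1/(4W),0)$. Let $Z(t)$ count the selections of $a_1$ that leave its window entirely zero. Each of them lowers $s$ by one, and every other selection raises $s$ by at most one. Thus $Z(t)\le(t+N)/2$. By the ergodic theorem, almost surely,

$$Z(t)=\left(1-\tfrac1{4W}\right)^Wn_1(t)+o(t)\ge\tfrac34n_1(t)-o(t).$$

So $\limsup n_1(t)/t\le2/3$, and the loss is at least $1/(12W)$. This suffices if $W\le\log_2(2L)$.

Otherwise, begin with a long period of $(0,0)$. In that environment both actions are selected infinitely often, since an action selected with a zero window gives up the lead. Both windows therefore become zero. Continue with a long period of $(1,0)$. With probability arbitrarily close to one, the automaton reaches the worst-case state discussed in [1]: $s=N$, the first window holds only ones, and the second holds only zeros.

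Now change to $(\frac12,1)$. Action $a_2$ is not selected until $a_1$ receives $W$ successive zeros. Within $L$ instants this has probability at most $L2^{-W}\le\frac12$. The loss is therefore at least $\frac14$. q.e.d.

## IV. THE YIELDING ESTIMATOR LEARNING AUTOMATON (YEL)

This section is informal. Suppose that the output is linear, $a_1$ is better and $u=0$. The only way to test $a_2$ is for $a_1$ to report a low value. We say that it *yields*.

After a yield, $a_2$ is tested with probability $1/N$. Usually $a_1$ is soon selected again, restores its value and brings the counter back. With probability $N!/N^N$, however, the counter runs to the opposite end first. Then $a_1$ is blocked until $a_2$ yields in its turn, and each such yield releases $a_1$ with probability $1/N$. If the actions yield at rates $\kappa_1$ and $\kappa_2$, the fraction of time spent blocked is about $\gamma_N\kappa_1/\kappa_2$.

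An estimator cannot tell whether its action is the better one, but it can yield less often when its own mean $\mu$ is high. With rates proportional to $e^{-\beta\mu}$, a gap $\Delta$ costs about

$$\gamma_N\Delta e^{-\beta\Delta}\le\frac{\gamma_N}{e\beta}$$

per step. Adaptation requires rates above $1/L$, which limits $\beta$ to about $\ln L$. Holding times that grow exponentially with the quality of an action go back to Robbins [10] and Tsetlin [11].

Two more devices are needed to approach $L^{-1/2}$. First, shallow yields are more frequent than deep ones, so a close competitor is tested more often. This imitates the inverse-gap exploration of Abe and Long [12], also used in [13], although neither estimator knows the gap. Second, the window length is chosen from the data by intersecting confidence intervals, following Lepski [14] and Goldenshluger and Nemirovski [15].

## V. FORMAL DEFINITION OF THE YEL LEARNING AUTOMATON

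Let $L\ge8$ and $2\le\beta\le\ln L$. Put

$$\ell=2\ln L,\qquad \theta=\beta e^{\beta/2}\sqrt{\frac Ng}\;\frac{\ln L}{\sqrt L},\tag{4}$$

and assume $\theta\le1$. Each estimator stores its last $L$ responses, its number of selections modulo $N+1$, and its value.

Let $\bar x_k$ be the mean of the last $k$ stored responses, and let

$$I_k=\left[\bar x_k-\sqrt{\ell/k},\ \bar x_k+\sqrt{\ell/k}\right]\cap[0,1].$$

Take the largest $J\le L$ for which $I_1\cap\dots\cap I_J$ is nonempty. Let $\mu$ be the left endpoint of this intersection, and put $\kappa=\theta e^{-\beta\mu}$.

Every $(N+1)$-th selection of an action is a *yield point*. After any other selection its value is $\mu$. At a yield point, draw $U$ uniformly from $(0,1)$, let $X$ be $\kappa/(6\beta U)$ rounded down to an integer power of 2, and report

$$V=\begin{cases}-1&\text{if }U\le\kappa,\\ \mu-X&\text{otherwise.}\end{cases}\tag{5}$$

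```
PROCEDURE YIELDING;
REPEAT
  select a_1 with probability G(s), otherwise a_2;
  (* a_i is selected, a_j is idle *)
  push the response into the window of a_i;
  compute mu and kappa from that window;
  k_i := (k_i + 1) mod (N + 1);
  if k_i <> 0 then v_i := mu else draw v_i by (5);
  if v_i > v_j then leader := a_i else leader := a_j;
  update s by (1)
UNTIL FALSE;
```

Only finitely many values can occur, and all are at least $-1$. Any window, count and compatible value can be reached from any state. The estimator is therefore ergodic.

For $x>0$ and $v\ge-1$, definition (5) gives $\Pr[V\le v]\ge\kappa$ and

$$\Pr[V\le\mu-x]\le\kappa\max\left\{1,\frac1{6\beta x}\right\},\tag{6}$$

$$\frac1{\Pr[V\le v]}\le1+\frac{\min\{1,\,12\beta(\mu-v)^+\}}{\kappa}.\tag{7}$$

## VI. PROOF OF THE UPPER BOUND

**Theorem 2:** Let $G$ be any output function and let the parameters be as in Section V. From every state, on every block of at most $L$ instants with constant reward probabilities, the regret of YEL is at most

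$$L\left(\frac{\gamma}{e(\beta-1)}+C\theta\right).$$

We take $C\ge1$, so that for $\theta>1$ this bound holds for every automaton.

**Proof:** By symmetry let $\Delta=d_1-d_2\ge0$. The regret is $\Delta$ times the expected number of selections of $a_2$, so we may assume $\Delta>\theta$. All selections are counted within the block.

*Step 1: the estimates.* Draw the next $L$ responses of each action in advance. By Hoeffding's inequality, with probability at least $1-4L^{-2}$, every run of $k$ consecutive ones among these responses has a mean within $\sqrt{\ell/k}$ of its expectation, for all $k$. The complementary event contributes at most $4/L$ to the regret. From now on fix responses with this property.

After $m\ge1$ selections of $a_i$, the intervals $I_1,\dots,I_m$ contain $d_i$. Hence $J\ge m$ and, whatever the old contents of the window,

$$|\mu_i-d_i|\le r_m:=2\sqrt{\ell/m}.$$

Put $m^*=\lceil16\beta^2\ell/\Delta^2\rceil$. Then $r_m\le\Delta/(2\beta)$ for $m\ge m^*$. Call a selection of $a_2$ *late* if it is not among its first $m^*$.

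*Step 2: the length of a wait.* A *wait* is the possibly empty run of selections of $a_2$ that precedes the next selection of $a_1$. During a wait the value $v$ of $a_1$ is constant.

Suppose that each late yield point of $a_2$ gives a value at most $v$ with probability at least $p$. Such a value makes $a_1$ the leader, and $a_1$ is then selected with probability at least $g$. So the rest of the wait contains more than $(N+1)k$ late selections with probability at most $(1-gp)^k$. Their expected number is at most

$$\frac{N+1}{gp}.\tag{8}$$

We may always take $p=\theta e^{-\beta}$. We use this choice for the wait before the first selection of $a_1$.

*Step 3: the early waits.* Let $1\le m<m^*$, and let $v,\mu_1,\kappa_1$ belong to the $m$-th selection of $a_1$. Put

$$\kappa^*=\theta e^{-\beta d_1},\qquad Y=\min\{1,12\beta(\mu_1-v)\}.$$

At a late yield point of $a_2$ we have $\mu_2\le d_1\le\mu_1+r_m$ and $\kappa_2\ge\kappa^*$. By (7), in the wait that follows we may take

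$$\frac1p=1+\frac{\min\{1,\,12\beta r_m+Y\}}{\kappa^*}.$$

We have $Y=0$ except at a yield point, where $Y\le2\min\{1,\kappa_1/U\}$. Since $\kappa_1\ge L^{-2}$,

$$E[Y]\le2\kappa_1(1+\ln(1/\kappa_1))\le2\kappa_1(1+\ell).$$

If $12\beta r_m\ge1$, the term $Y$ can be dropped. Otherwise $\kappa_1\le2\kappa^*$. In both cases

$$E[1/p]\le1+\frac{12\beta r_m}{\kappa^*}+4(1+\ell).$$

Also $\sum_{1\le m<m^*}r_m\le16\beta\ell/\Delta$. By (8), the first $m^*$ selections of $a_2$ and all waits before the $m^*$-th selection of $a_1$ contribute regret at most

$$C\,\frac Ng\left(\frac{\beta^2\ell^2}{\Delta}+\frac{\beta^2\ell e^\beta}{\theta}\right)\le C\theta L.\tag{9}$$

The last inequality uses (4) and $\Delta>\theta$.

*Step 4: the remaining selections.* These occur after both actions have been selected $m^*$ times. From then on,

$$\mu_2\le d_2+\frac{\Delta}{2\beta}\le\mu_1-\frac\Delta2.$$

Cut the remaining time into *cycles* at the yield points of $a_1$. The first cycle may be incomplete.

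After the first wait of a cycle, $a_1$ is the leader for the rest of that cycle. The counter $u$ then falls at every instant until it reaches 0, so $a_2$ is selected at most $N$ more times. A complete cycle contains $N$ selections of $a_1$ that are not yield points, so it ends with $u=0$.

By (8), the first two cycles cost at most $CNe^\beta/(g\theta)\le C\theta L$. There are at most $L/(N+1)$ further cycles, and each is entered with $u=0$.

Such a cycle contains no selection of $a_2$ unless its opening yield gives a value at most $d_2+\Delta/(2\beta)$. By (6), this has probability at most

$$\kappa_1\max\{1,1/(3\beta\Delta)\}.$$

Suppose it happens. The counter rises by at most one per instant, so the first wait reaches length $N$ with probability at most $\prod_{k=1}^NG(k)=g\gamma$. To the remainder of this wait apply (8) with $p=\theta e^{-\beta d_2-\Delta/2}$, which is a lower bound for $\kappa_2$. The expected number of selections of $a_2$ in the cycle is then at most $2N+\gamma(N+1)/p$.

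We have $\kappa_1\le\theta$ and $\kappa_1/p\le e^{-(\beta-1)\Delta}$. The regret of one cycle is therefore at most

$$2N\theta+(N+1)\gamma\,e^{-(\beta-1)\Delta}\max\left\{\Delta,\frac1{3\beta}\right\}\le2N\theta+\frac{(N+1)\gamma}{e(\beta-1)}.$$

Multiplying by $L/(N+1)$ and adding the earlier contributions proves the theorem. q.e.d.

## VII. PROOF OF THE LOWER BOUNDS

In a stationary environment, draw the responses and the private randomness of each estimator in advance. This determines its *tape* $v(0),v(1),\dots$, where $v(n)$ is its value after $n$ selections. The two tapes are independent, and the law of each depends only on its own estimator and reward probability. The selections decide only how fast each tape is read.

Throughout this section the automaton has loss at most $\varepsilon>0$ for adaptation time $L$.

**Lemma 1:** Consider a pursuit rule in a stationary environment. Suppose that, at a stopping time, $a_i$ is not the leader and has value $v$. Given the tapes and the past, with probability at least $c$ only $a_j$ is selected until one of its selections gives a value at most $v$, or forever if none does.

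**Proof:** While these selections give values above $v$, action $a_i$ does not become the leader. So the $k$-th selection goes to $a_j$ with probability at least $1-q_k$. q.e.d.

For scheme (1), the lemma holds at all instants $t\ge1$ whatever the initial state.

**Lemma 2:** In a stationary environment with $d_i<1$, a given block of $L$ instants contains no selection of $a_j$ with probability at most $\varepsilon/(1-d_i)$.

**Proof:** We use a hidden change, as in [5]. Raise $d_j$ to 1 at the start of the block. The probability of the event is unchanged, and on this event each instant of the block costs $1-d_i$. q.e.d.

Now suppose that both estimators are ergodic and have the same least value $b$. Call a selection a *bottom* if it gives the value $b$. Give a bottom weight 1 if the previous value of that action was also $b$, and weight $1/N$ otherwise. All other selections have weight 0.

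For $0<d<1$, let $\varphi_i(d)>0$ be the long-run mean weight per position on the tape of $a_i$ under reward probability $d$. Put

$$\Gamma=\frac1{\gamma_N}+N^3+N.$$

**Lemma 3:** For these estimators, the linear scheme and every stationary environment in $(0,1)^2$,

$$\varphi_i(d_i)\,E[n_i(t)]\le\Gamma\,\varphi_j(d_j)\,E[n_j(t)]+o(t).$$

**Proof:** By symmetry take $i=1$. Let $\Phi_k(t)$ be the total weight of the selections of $a_k$ up to instant $t$. The ergodic theorem and bounded convergence give

$$E[\Phi_k(t)]=\varphi_k(d_k)E[n_k(t)]+o(t).$$

Let $B(t)\le N\Phi_2(t)$ be the number of bottoms of $a_2$. Condition on the tapes, which almost surely contain infinitely many bottoms. After every bottom of $a_1$, the leader is $a_2$ and $u\ge1$. We sort the bottoms of $a_1$ into three types.

*Type I: one of the next $N$ positions on the tape of $a_2$ is a bottom.* Action $a_2$ is selected next with probability at least $1/N$. It then moves to one of the $N$ positions ending at a bottom. By instant $t+1$ it visits at most $NB(t)+O(1)$ such positions. So the expected number of bottoms of this type is at most $N^3E[\Phi_2(t)]+O(1)$.

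*Type II: the weight is 1 and the counter afterwards is $u=1$.* Then $u=0$ just before this selection. The previous selection of $a_1$, if there was one, was a bottom and left $u\ge1$. The counter can have fallen in between only through a bottom of $a_2$. There are therefore at most $B(t)+1\le N\Phi_2(t)+1$ bottoms of this type.

*Type III: all others.* The next $N$ values of $a_2$ exceed $b$. Hence the counter climbs to $N$, with no selection of $a_1$, with probability $\prod_{k=u}^{N-1}(k/N)$. This is at least $\gamma_N/N$, and it is at least $\gamma_N$ when $u\ge2$. In either case it is at least $\gamma_N$ times the weight of the bottom.

Suppose that the counter reaches $N$ in this way. Then $a_2$ is selected until its next bottom, which has weight $1/N$ and sets $u=N-1$. With probability $1-1/N$ it is selected again. That selection either has weight 1 or restores $u=N$ with a value above $b$.

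Let $H$ be the infimum, over all such continuations of the tape, of the expected weight that $a_2$ gains before $a_1$ is selected. We have shown that

$$H\ge\frac1N+\left(1-\frac1N\right)\min(H,1),$$

so $H\ge1$. Thus, in the wait after a bottom of type III, $a_2$ gains in expectation at least $\gamma_N$ times the weight of that bottom.

These waits are disjoint. The part of the last one that lies after $t$ has expected weight at most $N$, because each bottom of $a_2$ ends the wait with probability at least $1/N$. So the expected total weight of type III is at most $E[\Phi_2(t)]/\gamma_N+O(1)$.

Adding the three types gives $E[\Phi_1(t)]\le\Gamma E[\Phi_2(t)]+O(1)$, where the last term depends only on $N$. q.e.d.

**Theorem 3:** For the linear scheme with any two ergodic estimators,

$$\varepsilon\ge\frac1{(1+e\Gamma)\,(4+\ln(\Gamma L))}.$$

**Proof:** We may assume $\varepsilon<\frac12$. Suppose first that the least value of $a_i$ is below that of $a_j$, and take the environment $(\frac12,\frac12)$. By Lemma 1, each visit of $a_i$ to its least value is its last selection with probability at least $c$. So $a_i$ is almost surely selected finitely often. Lemma 2 then gives $\varepsilon\ge\frac12$. Hence the least values are equal, and Lemma 3 applies.

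Put $h=(1+e\Gamma)\varepsilon$. Let $K\ge-1$ be the largest odd integer with $Kh<1-2\varepsilon$. We claim that

$$K\le\ln(2\Gamma L).\tag{10}$$

Assume $K\ge1$, and put $z_k=1-2\varepsilon-(K-k)h$ for $0\le k\le K$. Assign $z_k$ to $a_2$ when $k$ is even and to $a_1$ when $k$ is odd. Let $f_k$ be the corresponding mean weight.

In the environment formed by $z_k$ and $z_{k+1}$, the worse action is selected at most $\varepsilon t/h$ times in expectation, for $t$ a multiple of $L$. Lemma 3 gives

$$f_{k+1}(1-\varepsilon/h)\le\Gamma f_k\,\varepsilon/h,$$

that is, $f_{k+1}\le f_k/e$. Consequently $f_K\le e^{-K}f_0$.

In the environment $(z_K,z_0)$, Lemma 2 gives $E[n_2(t)]\ge t/(2L)$ for the same values of $t$. Lemma 3, with the actions exchanged, gives $f_0/(2L)\le\Gamma f_K$. This proves (10).

Finally, the choice of $K$ and the inequality $2\varepsilon\le h$ give

$$1\le2\varepsilon+(K+2)h\le h\,(4+\ln(\Gamma L)).\qquad\text{q.e.d.}$$

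An estimator with unlimited memory need have neither a least value nor long-run frequencies. The next theorem replaces these by medians at finite times. It covers, for example, sample means and Gittins indices.

**Theorem 4:** For every two-action pursuit rule and any two local estimators,

$$\varepsilon\ge\frac{c^2}{180\,(6+\log_2L)}.$$

**Proof:** Put $M=\lceil4/c\rceil$ and $h=90\varepsilon/c^2$. The claim holds if $h>\frac18$, so assume $h\le\frac18$. Let $K$ be the largest odd integer with $Kh\le\frac12$. Then $Kh>\frac14$ and $K>1/(2h)-2$. It suffices to prove that $2^K<16L$.

The *depth* of a tape at position $n$ is the pair $(b,m)$, where $b$ is the minimum of $v(0),\dots,v(n)$ and $m$ is the number of times it occurs. Write $(b,m)\succ(b',m')$ if $b<b'$, or if $b=b'$ and $m>m'$. Since $m\le n+1$, a random depth has a median in this total order.

*Step 1: comparison of two tapes.* Let $m\ge1$. Suppose that the depth of $a_i$ at $n$ is $\succ(b,Mm)$ and the depth of $a_j$ at $n'$ is $\preceq(b,m)$. We show that, given the tapes, with probability at least $c/2$ action $a_j$ receives at least $n'$ of the first $n+n'$ selections.

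If $a_i$ has a value below $b$ by position $n$, apply Lemma 1 when it reaches that value.

Otherwise at least $Mm$ of its positions $1,\dots,n$ have value $b$. Let $\Lambda$ count those reached while $a_j$ has fewer than $n'$ selections. At each of them $a_j$ is the leader. By Lemma 1, with probability at least $c$, action $a_j$ reaches another value $b$ or position $n'$ before $a_i$ is selected again. This can happen at most $m+1$ times. Hence $cE[\Lambda]\le2m$ and $\Pr[\Lambda\ge Mm]\le\frac12$. If $\Lambda<Mm$, then $a_i$ does not reach $n$ before $a_j$ reaches $n'$, as required.

*Step 2: a chain of medians.* For $0\le k\le K$, let tape $k$ have reward probability $kh$. It belongs to $a_2$ for even $k$ and to $a_1$ for odd $k$. Let $(b_k,m_k)$ be a median of its depth at position $T_k=(2M)^kL$.

Suppose that $(b_{k+1},m_{k+1})\succ(b_k,Mm_k)$. By independence, Step 1 applies to these two tapes with probability at least $\frac14$. The first $(2M+1)T_k$ instants then have regret at least $chT_k/8$. This exceeds $\varepsilon(2M+1)T_k$, because $2M+1\le11/c$. The contradiction gives, by induction,

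$$(b_K,m_K)\preceq(b_0,M^Km_0),\qquad m_0\le2L.$$

Write $b=b_0$ and $T=T_K$, and take the environment $(Kh,0)$. With probability at least $\frac14$ both of the following hold:

- Up to position $T$, the tape of $a_1$ has no value below $b$ and at most $2T/2^K$ values equal to $b$.
- The tape of $a_2$ has a value at most $b$ by position $L$.

*Step 3: blocks without $a_2$.* Assume $2^K\ge16L$, so that $T\ge64L^2$. Call $p\in\{0,\dots,T-L\}$ *interrupted* if the selections of $a_1$ numbered $p+1,\dots,p+L$ all occur, but not at consecutive instants.

Fix tapes with the two properties above. Discard every $p$ for which one of these $L$ positions has value $b$. At most $T/8$ are discarded.

Consider a remaining $p$ such that some position $p'\le p$ has value $b$, and take the last such $p'$. If $a_1$ is not the leader on reaching $p'$, then with probability at least $c$ it either is never selected again or becomes the leader without moving. Once it is the leader at $p'$, the value of $a_2$ is at most $b$. By Lemma 1 again, with probability at least $c$ action $a_1$ runs through position $p+L$ without a break. So $p$ is uninterrupted with probability at least $c^2$.

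The other remaining $p$ lie in the initial stretch where all values of $a_1$ exceed $b$. Apply Lemma 1 when $a_2$ first has a value at most $b$. With probability at least $c$, action $a_2$ is selected at most $L$ times during this stretch. These selections interrupt at most $L^2$ of those $p$.

Averaging over the tapes, the expected number of uninterrupted $p$ is at least

$$\tfrac14c^2\,(T-L-T/8-L^2)\ge c^2T/8.$$

On the other hand, the gap exceeds $\frac14$. So $a_1$ has fewer than $T$ selections by instant $2T$ with probability at most $8\varepsilon$. Outside this event, the uninterrupted $p$ give distinct blocks of $L$ instants in $[1,2T]$ that contain no selection of $a_2$. By Lemma 2, the expected number of such blocks is at most $4\varepsilon T$.

Thus $c^2/8\le12\varepsilon$, which contradicts $h\le\frac18$. q.e.d.

## VIII. COMPARATIVE RESULTS

**Theorem 5:** Consider the two-action linear scheme with ergodic estimators, and let $L\ge8$.

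(a) For each $\eta\in(0,\frac12)$ there is a constant $C_\eta$ such that, whenever $N\le(\frac12-\eta)\ln L$,

$$\frac{\gamma_N}{C\ln L}\le\varepsilon^*(N,L)\le\frac{C_\eta\gamma_N}{\ln L}.$$

(b) If $N\to\infty$ and $N=o(\ln L)$, then

$$\varepsilon^*(N,L)\sim\frac{N!}{e\,N^{N-1}\ln L}.$$

(c) If $N\ge\frac12\ln L$, then

$$\frac1{C\sqrt L}\le\varepsilon^*(N,L)\le\frac{CN\ln L}{\sqrt L}.$$

**Proof:** By (2), the product $\Gamma\gamma_N$ is bounded and tends to 1, and $\ln\Gamma\le N+C$. Theorem 3 therefore gives the lower bounds in (a) and (b). The lower bound in (c) is (3).

For the upper bounds use Theorem 2, with $\theta=\beta e^{\beta/2}N\ln L/\sqrt L$.

In (a), bounded $L$ is absorbed in $C_\eta$. For larger $L$ take $\beta=\eta\ln L$. Then $\theta\le L^{(\eta-1)/2}\ln^3L$, whereas $\gamma_N\ge e^{-N}\ge L^{\eta-1/2}$. So $\theta=o(\gamma_N/\ln L)$.

In (b), take $\beta=(1-\zeta)\ln L$ with a fixed $\zeta\in(0,1)$. Then $\theta=L^{-\zeta/2+o(1)}$ and $\gamma_N=L^{-o(1)}$, so the first term of Theorem 2 dominates. Let $\zeta$ tend to zero.

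In (c), take $\beta=2$ and note that $\gamma_N\le CN\sqrt{(\ln L)/L}$. q.e.d.

The next consequence concerns the environments simulated in [1].

**Corollary 1:** Suppose that the reward probabilities evolve independently of the automaton, and change at each instant with probability at most $\delta\le\frac18$. Take $L=\lceil1/\delta\rceil$ and $N=\lceil\ln L\rceil$. The linear scheme can then attain long-run regret $O(\sqrt\delta\,\ln^2(1/\delta))$ per step, with estimators that depend only on $\delta$.

**Proof:** If the first $T$ instants contain $S$ changes, they split into at most $1+S+T/L$ constant blocks of length at most $L$. By Theorem 2 with $\beta=2$, each block costs $O(\sqrt L\ln^2L)$. Finally, $E[S]\le\delta T$. q.e.d.

It is reported in [1] that nonlinear discretization improves performance. Under our criterion the improvement in adaptation time is exponential.

**Corollary 2:** For each fixed even $N\ge6$, YEL with a nonlinear output function depending on $L$ has loss

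$$O\left(L^{-(N-4)/(2N-6)}\ln L\right).$$

**Proof:** For large $L$, put $G(k)=g=L^{-1/(N-3)}$ for $1\le k<N/2$, and complete $G$ by symmetry. Then

$$\gamma\le g^{N/2-2}=(gL)^{-1/2}=L^{-(N-4)/(2N-6)}.$$

Apply Theorem 2 with $\beta=2$. q.e.d.

| Estimators | Selection scheme | Least loss |
|---|---|---|
| EDEL windows, any $W$ | any $N$ and $G$ | $\Omega(1/\ln L)$ |
| any local estimators | any pursuit rule | $\Omega(c^2/\ln L)$ |
| ergodic | linear, $N\le(\frac12-\eta)\ln L$ | $\Theta_\eta(N^{3/2}e^{-N}/\ln L)$ |
| ergodic | linear, $N=\lceil\frac12\ln L\rceil$ | $O(L^{-1/2}\ln^2L)$ |
| ergodic | nonlinear and tuned to $L$, $N=6$ | $O(L^{-1/3}\ln L)$ |
| unrestricted | unrestricted | $\Omega(L^{-1/2})$ |

Fig. 1. Loss for two actions and adaptation time $L$.

## IX. CONCLUSION

For the two-action linear scheme with ergodic estimators, the best accuracy for a given adaptation time is governed by $\gamma_N=N!/N^{N-1}$. This is the probability that a yield ends in blocking, divided by the probability that it produces an immediate test. For large $N$, each extra counter state reduces this factor by about $e$. The improvement continues until $N$ is about $\frac12\ln L$, where the statistical limit is reached up to logarithms.

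Several questions remain open. We have not treated more than two actions. A logarithmic gap remains at the threshold, and for non-ergodic estimators our bounds do not determine the dependence on $N$. Finally, the lower bounds concern the worst block of $L$ instants. They do not bound the long-run average regret in a particular Markov switching environment.
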